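# Exact Minimax Sample Allocation for Training Surrogates of Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate of a program can be built by training one model per execution path, which requires dividing a sample budget among the paths. Renda, Ding, and Carbin choose the division that minimizes an upper bound on the error. Their bound contains an unknown constant, and its minimizer need not minimize the error.

We solve the allocation problem for the error itself, in the minimax sense. For squared loss, the least worst-case expected error with $n_i$ samples from path $i$ is exactly $\sum_i p_i\xi_i\, n_i^{n_i}/(n_i+1)^{n_i+1}$. Here $p_i$ is the path's frequency, and $\xi_i$ is a statically computable complexity that never exceeds the earlier one. For Lipschitz losses we give bounds that match within $\sqrt2$, an allocation asymptotically within $0.7\%$ of optimal, and a high-probability guarantee with no union bound over paths. The earlier allocation can be worse than optimal by an unbounded factor.

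## 1 Introduction

A surrogate is a learned model that stands in for a program, for instance because it is faster or differentiable. Each training example costs an execution of the program, so it matters which examples are collected.

### 1.1 Complexity-Guided Sampling

Renda et al. [2023] split a program's inputs into $c$ *strata*, one per path. Stratum $i$ has frequency $p_i$, and on it the program computes an analytic function of complexity $\zeta_i$. They model the error after $n_i$ samples, under a 1-Lipschitz loss and with failure probability $\delta_i$, by the bound $K\sqrt{(\zeta_i+\log\delta_i^{-1})/n_i}$, where $K$ is unknown. Their main result, Theorem 3.2, minimizes the frequency-weighted sum of these bounds under a budget $n$. The solution and the resulting bound are

$$
n_i=\frac{n}{W_\delta}\big(p_i^2(\zeta_i+\log\delta_i^{-1})\big)^{1/3},
\qquad \frac{K\,W_\delta^{3/2}}{\sqrt n},
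\qquad\text{where } W_\delta=\sum_i\big(p_i^2(\zeta_i+\log\delta_i^{-1})\big)^{1/3}. \tag{1}
$$

They point out that this need not solve their original problem of minimizing expected error. They also observe that (1) stops depending on complexity as the number of paths grows.

### 1.2 Our Approach: Minimax Sampling

We determine the best error that any learner can guarantee and allocate samples against that quantity.

**An exact learning curve.** Bounds that are tight only up to constants cannot identify an optimal allocation. We give a preconditioned stochastic gradient method whose squared error meets a lower bound exactly, at every sample size.

**A smaller complexity.** The measure $\zeta$ is $g'(1)^2$ for a power series $g$ associated with the path. The exact curve depends instead on $\xi=g(1)^2\le\zeta$.

**Contributions.**

- The exact minimax squared error of every allocation, and an exactly optimal allocation for every budget (Theorem 3.2).
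- For Lipschitz losses, a bound that replaces $W_\delta$ in (1) by the smaller $W=\sum_i(p_i^2\xi_i)^{1/3}$, with explicit constants, a lower bound, and a nearly optimal allocation (Theorems 3.3 and 3.4).
- The asymptotic value of stronger sampling under squared loss: adaptive allocation gains nothing, and choosing individual inputs gains a factor of exactly $4/e$ (Theorem 3.5).

## 2 Example

**Program under study.** Consider three paths that compute $0.1x_2$, $\;x_1+0.1x_2$, and $x_1+x_1x_2$. With the frequencies below, they have the same statistics as the luminance example of Renda et al.

| Path | $p_i$ | $g_i(z)$ | $\zeta_i$ | $\xi_i$ | Share under (1) | Our share, absolute loss | Our share, squared loss |
|---|---|---|---|---|---|---|---|
| 1 | 0.5 | $0.1z$ | 0.01 | 0.01 | 36.9% | 11.1% | 4.2% |
| 2 | 0.1 | $1.1z$ | 1.21 | 1.21 | 14.0% | 18.7% | 20.7% |
| 3 | 0.4 | $z+z^2$ | 9 | 4 | 49.1% | 70.2% | 75.1% |

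**Results.** With overall failure probability $0.1$, rule (1) spends over a third of the budget on a nearly constant path, because $\log\delta_1^{-1}$ dominates $\zeta_1$. By Theorem 3.2, its minimax squared error is asymptotically about $4.14/(en)$, while the optimum is about $2.83/(en)$. It therefore needs 46% more samples for the same guarantee.

## 3 Minimax Sampling

This section defines the problem, presents the learner, and states the allocation theorems.

### 3.1 The Minimax Sample Allocation Problem

**Profiles.** A *profile* is a series $g(z)=\sum_{k\ge1}b_kz^k$ with $b_k\ge0$ and $0<g(1)<\infty$. Its *complexity* is $\xi=g(1)^2$. The class $\mathcal F(g)$ consists of the functions on the unit sphere of $\mathbb R^d$ of the form

$$
f(x)=\sum_{k\ge1}\langle T_k,x^{\otimes k}\rangle,\qquad \|T_k\|\le b_k,
$$

where $\|T_k\|$ is the Euclidean norm of the entries of the tensor $T_k$.

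Following Agarwala et al. [2021], Renda et al. write $f(x)=\sum_k\sum_{v\in V_k}a_v\prod_{j\le k}(\beta_{v,j}\cdot x)$. Their *tilde* $\tilde f$ is the series with coefficients $\sum_{v\in V_k}|a_v|\prod_j\|\beta_{v,j}\|$, and $\zeta=\tilde f'(1)^2$. By the triangle inequality, $f-f(0)\in\mathcal F(g)$ for $g=\tilde f-\tilde f(0)$. Moreover,

$$
\xi=\Big(\sum_k b_k\Big)^2\le\Big(\sum_k kb_k\Big)^2=\zeta,
$$

with equality only for linear $g$. Section 4.1 treats constant terms.

**The objective.** Fix profiles $g_1,\dots,g_c$ and positive frequencies $p_i$ that sum to one. An *instance* consists of a dimension $d$, disjoint subsets $s_i$ of the unit sphere, and a distribution $D_i$ on each $s_i$. Put $D=\sum_ip_iD_i$. A *target* $f$ agrees on each $s_i$ with some $f_i\in\mathcal F(g_i)$.

A learner knows the instance and receives $n_i$ independent labeled samples from each $D_i$. It may randomize and may pool data across strata. For $q\in\{1,2\}$, define

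$$
R_q(\vec n)=\sup_{\text{instance}}\ \inf_{\text{learner}}\ \sup_{\text{target}}\ \mathbb E\,\mathbb E_{x\sim D}|\hat f(x)-f(x)|^q,
\qquad R_q^*(n)=\min_{\sum_i n_i\le n}R_q(\vec n).
$$

The outer supremum is over instances with finite strata, as arise from floating-point inputs. The guarantees of our explicit learners also hold for arbitrary Borel distributions. We write

$$
a_i=\sqrt{p_i\xi_i},\quad A=\sum_ia_i,\qquad \omega_i=(p_i^2\xi_i)^{1/3},\quad W=\sum_i\omega_i,\qquad \rho(m)=\frac{m^m}{(m+1)^{m+1}},
$$

with $\rho(0)=1$.

### 3.2 Learning One Stratum

For $f\in\mathcal F(g)$, define the following vectors in the Hilbert direct sum of the tensor spaces with $b_k>0$:

$$
\phi(x)=\Big(\sqrt{b_k/g(1)}\;x^{\otimes k}\Big)_k,\qquad w=\Big(\sqrt{g(1)/b_k}\;T_k\Big)_k .
$$

Then $f(x)=\langle w,\phi(x)\rangle$, $\|\phi(x)\|=1$, and $\|w\|^2\le\xi$. Let $\Sigma=\mathbb E[\phi(x)\otimes\phi(x)]$ under the stratum's distribution. Computing $\Sigma$ requires no labels.

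Given $m$ samples $(x_t,y_t)$, the *preconditioned learner* starts from $w_0=0$ and performs

$$
w_t=w_{t-1}+\big(y_t-\langle w_{t-1},\phi(x_t)\rangle\big)\,G_t\,\phi(x_t), \tag{2}
$$

where

$$
G_t=2(I+Q_t)^{-1},\qquad Q_t=\Big(1-\frac tm\Big)I+\frac tm\,(m+1)\Sigma .
$$

It returns $\hat f=\langle w_m,\phi(\cdot)\rangle$. The quadratic form $Q_t$ moves from parameter error at $t=0$ to a multiple of prediction error at $t=m$. Each step contracts it in expectation by the factor $m/(m+1)$, which gives the following bound.

**Lemma 3.1.** *For every feature map with $\|\phi\|\le1$, every input distribution, every $f=\langle w,\phi(\cdot)\rangle$, and every $m\ge0$, the preconditioned learner satisfies*

$$
\mathbb E\,\mathbb E_x\big(\hat f(x)-f(x)\big)^2\le\rho(m)\|w\|^2 .
$$

Appendix A gives the proof.

### 3.3 The Optimal Allocation for Squared Loss

**Theorem 3.2.** *For all frequencies, profiles, and allocations,*

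$$
R_2(\vec n)=\sum_{i=1}^cp_i\,\xi_i\,\rho(n_i),
$$

*and running the preconditioned learner on each stratum attains this value. An optimal allocation is obtained from $\vec n=0$ by giving each successive sample to a stratum that maximizes $p_i\xi_i(\rho(n_i)-\rho(n_i+1))$. For $n>c$,*

$$
\frac{A^2}{e(n+c)}\le R_2^*(n)\le\frac{A^2}{e(n-c)},
$$

*and optimal allocations satisfy $n_i/n\to a_i/A$ as $n\to\infty$.*

Appendix B gives the proof. The lower bound uses only the functions $\pm g_i(x_j)$ of a single coordinate, whose tilde is $g_i$. The theorem is therefore also exact for the smaller classes defined by the tilde.

### 3.4 Lipschitz Losses

A 1-Lipschitz loss that vanishes on correct predictions is at most the absolute loss. The upper bounds below thus apply to every such loss.

**Theorem 3.3.** *For all frequencies and profiles, the following hold.*

*(a) Every allocation satisfies*

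$$
\frac1{\sqrt2}\sum_ip_i\sqrt{\xi_i\rho(n_i)}\ \le\ R_1(\vec n)\ \le\ \sum_ip_i\sqrt{\xi_i\rho(n_i)},
$$

*and the preconditioned learner achieves the upper bound. For $n>c$,*

$$
\frac{W^{3/2}}{\sqrt{2e(n+c)}}\le R_1^*(n)\le\frac{W^{3/2}}{\sqrt{e(n-c)}}.
$$

*(b) Allocations with $n_i/n\to\omega_i/W$ satisfy $\lim_{n\to\infty}R_1(\vec n)/R_1^*(n)<1.007$. If the profiles are scalar multiples of one another, the ratio tends to $1$ if and only if $n_i/n\to\omega_i/W$ for every $i$.*

The same proportions give a guarantee at all confidence levels. The *averaged learner* runs (2) with $G_t=I$ and uses the mean of $w_0,\dots,w_m$. It does not need $\Sigma$.

**Theorem 3.4.** *Let $n\ge1$ and $n_i=\lfloor n\omega_i/W\rfloor$. For every instance, target, and $\delta\in(0,1)$, with probability at least $1-\delta$ the averaged learner satisfies*

$$
\mathbb E_{x\sim D}|\hat f(x)-f(x)|\le W^{3/2}\left(\frac1{\sqrt n}+\frac{1+4\log\delta^{-1}}{2n}\right).
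$$

Appendix C proves both theorems.

### 3.5 Stronger Sampling Procedures

Let $R_2^{\rm ad}(n)$ be the minimax squared error when the learner picks the stratum of each of its $n$ draws after seeing the earlier data. Let $R_2^{\rm ch}(n)$ be the minimax squared error when it may adaptively evaluate $f$ at any $n$ inputs in $\bigcup_is_i$.

**Theorem 3.5.** *(a) As $n\to\infty$, $R_2^{\rm ad}(n)=(1+o(1))A^2/(en)$.*

*(b) For every $n\ge1$,*

$$
\Big(1-\frac c{4n}\Big)\frac{A^2}{4n}\le R_2^{\rm ch}(n)\le\frac{A^2}{4n}.
$$

*Equality holds on the right whenever all $2na_i/A$ are integers, and in particular when $c=1$.*

Appendix D gives the proof.

## 4 Programs and Networks

This section connects the theorems to source code and to neural surrogates.

### 4.1 Complexity Analysis

The Turaco analysis of Renda et al. already computes what $\xi$ needs. Take a branch-free trace built from $+$, $\times$, negation, $\sin$, and $\exp$. Replace each input by $z$, each constant by its absolute value, negation by the identity, and $\sin$ by $\sinh$. The result is an entire series $\tau(z)$ with nonnegative coefficients.

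Its $k$th coefficient bounds $\|T_k\|$, by induction on the trace. Sums use the triangle inequality, products use $\|T\otimes T'\|=\|T\|\|T'\|$, and $\sin$ and $\exp$ use these two rules on their Taylor series. Hence $\tau-\tau(0)$ is a profile for $f-f(0)$, unless $\tau$ is constant, and

$$
\xi=(\tau(1)-\tau(0))^2 .
$$

Two scalar executions compute $\xi$, and running the original trace at zero gives the constant to subtract.

If that constant is unavailable, spend one sample $x_0$ and learn $f(x)-f(x_0)=\langle2w,(\phi(x)-\phi(x_0))/2\rangle$. These features have norm at most one. The guarantees of both learners then hold with $4\xi_i$ in place of $\xi_i$, at the cost of one extra sample per stratum.

### 4.2 Neural Surrogates

**Proposition 4.1.** *Fix $g$, $d$, $m$, and $\varepsilon>0$. There is a finite hidden layer of ReLU units, chosen without labels, with the following property. Training its output layer by $m$ preconditioned stochastic gradient steps reproduces the predictor of either learner within $\varepsilon$, uniformly over inputs, datasets, and targets in $\mathcal F(g)$. For the averaged learner, the output weights are averaged.*

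Appendix E gives the proof. Two-layer ReLU networks therefore attain the upper bounds of Theorems 3.2–3.4 up to an arbitrarily small additive term.

## 5 Comparison with Complexity-Guided Sampling

We compare with (1) analytically, taking all $\log\delta_i^{-1}$ equal to some $L\ge1$.

**The error bound.** We always have $W<W_\delta$. In Theorem 3.4, confidence enters only at order $1/n$ and does not affect the allocation. For $\delta\ge e^{-\sqrt n}$ the whole bound is at most $3.5\,W^{3/2}/\sqrt n$. Rule (1) loses its dependence on complexity for large $c$ because it requires every stratum to succeed separately, which a guarantee on total error does not need.

**Linear paths.** If all profiles are linear, then $\xi_i=\zeta_i$. By Theorem 3.3(b), rule (1) is then asymptotically optimal for absolute loss only when all $\zeta_i$ are equal.

**Many simple paths.** Take linear profiles with $p_i=1/c$, $\zeta_1=1$, and $\zeta_i=\varepsilon$ for $i>1$. Rule (1) gives the first path a share of at most $2^{1/3}/c$. Let $n\to\infty$ and then $\varepsilon\to0$. The minimax error under (1) exceeds the optimum by a factor of at least $c/2^{1/3}$ for squared loss. For absolute loss the factor is at least $\sqrt{c/2^{1/3}}$, by (6) in Appendix C.

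**A path of high degree.** Take two equally frequent paths with profiles $z^k$ and $z$. Both have $\xi=1$, but (1) gives the second a share of at most $((1+L)/k^2)^{1/3}$. Its minimax squared error is asymptotically at least $\frac14(k^2/(1+L))^{1/3}$ times the optimum.

## 6 Related Work

**Sample allocation.** The problem, the stratified model, and the program analysis are due to Renda et al. [2023], who build on the bounds of Arora et al. [2019] and Agarwala et al. [2021]. Optimal allocation among strata goes back to Neyman [1934], and Cortes et al. [2019] study it for active classification. Medvedev et al. [2025] derive optimal training mixtures from assumed power-law learning curves, which covers the exponents $1/2$ and $2/3$ seen here. Those exponents and greedy convex allocation are not new. Our contribution is to determine the learning curves and prove optimality over all learners.

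**Noiseless regression.** Averaging the Widrow–Hoff iterates gives squared error at most $\|w\|^2/(m+1)$, by the online bound of Cesa-Bianchi et al. [1996]. This is the best earlier constant we know. Berthier et al. [2020] study stochastic gradient descent in this model. Levinstein et al. [2025] prove a last-iterate bound of $40\|w\|^2/(m+1)$ in our normalization, and an $\Omega(1/m)$ lower bound for all learners. Dereziński and Dong [2026] obtain $O(1/m)$ for the last iterate with a constant step.

These methods do not use $\Sigma$. Lemma 3.1 uses it to close the remaining gap at every $m$. Mourtada [2022] finds an exact minimax risk in the different setting of noisy labels and unconstrained coefficients.

**Proof techniques.** Lower bounds from unseen points are standard [Ehrenfeucht et al. 1989]. Theorem 3.4 applies the martingale method for online-to-batch conversion [Cesa-Bianchi et al. 2004] to all strata at once. Theorem 3.5(b) uses the volume-sampling identity of Deshpande et al. [2006]. Lemma D.1 is a column-selection analogue of the bound $\|x\|_1/(2\sqrt n)$ for best $n$-term approximation [Foucart and Rauhut 2013].

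## 7 Assumptions and Limitations

**Inputs.** Like Renda et al., we assume that the input distribution is known. Like Agarwala et al., we require the vector entering the power series to have unit norm. Renda et al. append a coordinate $1$ to handle logarithms. Our results cover that case after rescaling, which replaces $g(z)$ by $g(\sqrt2z)$, and the comparison $\xi\le\zeta$ then refers to the rescaled profile.

**Worst-case optimality.** Our allocations are optimal given frequencies and profiles. A particular program may be much easier, and the lower bounds in Theorems 3.3 and 3.5 use dimensions that grow with $n$. We report no experiments.

**Training.** The lower bounds cover all learners. The upper bounds concern our learners, not ordinary gradient descent on all layers. Proposition 4.1 gives no width bound, and the upper bound in Theorem 3.5(b) is an existence result.

**Absolute loss.** We show that the leading constant exists and lies in $[1/\sqrt{2e},1/\sqrt e]$, but we do not determine it. For nonlinear profiles, the lower bounds in Theorems 3.3 and 3.5 use the full class $\mathcal F(g)$. For linear profiles this class coincides with the one defined by the tilde.

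## 8 Conclusion

The stratified surrogate allocation problem has an exact minimax solution for squared loss and a nearly exact one for Lipschitz losses. Both depend only on path frequencies and on a complexity that existing program analysis can compute. The exact constant for absolute loss remains open.

## References

- A. Agarwala, A. Das, B. Juba, R. Panigrahy, V. Sharan, X. Wang, Q. Zhang. 2021. One network fits all? Modular versus monolithic task formulations in neural networks. *ICLR*.
- S. Arora, S. Du, W. Hu, Z. Li, R. Wang. 2019. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*.
- R. Berthier, F. Bach, P. Gaillard. 2020. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. arXiv:2006.08212.
- N. Cesa-Bianchi, A. Conconi, C. Gentile. 2004. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory* 50.
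- N. Cesa-Bianchi, P. Long, M. Warmuth. 1996. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks* 7.
- C. Cortes, G. DeSalvo, C. Gentile, M. Mohri, N. Zhang. 2019. Region-based active learning. *AISTATS*.
- M. Dereziński, X. Dong. 2026. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593.
- A. Deshpande, L. Rademacher, S. Vempala, G. Wang. 2006. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2.
- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. 1989. A general lower bound on the number of examples needed for learning. *Information and Computation* 82.
- K. Fan. 1953. Minimax theorems. *PNAS* 39.
- S. Foucart, H. Rauhut. 2013. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. 1993. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.
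- R. Levinstein, A. Attia, M. Schliserman, U. Sherman, T. Koren, D. Soudry, I. Evron. 2025. Optimal rates in continual linear regression via increasing regularization. arXiv:2506.06501.
- M. Medvedev, K. Lyu, Z. Li, N. Srebro. 2025. Shift is good: Mismatched data mixing improves test performance. arXiv:2510.25108.
- J. Mourtada. 2022. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics* 50.
- J. Neyman. 1934. On the two different aspects of the representative method. *J. Royal Statistical Society* 97.
- A. Renda, Y. Ding, M. Carbin. 2023. Turaco: Complexity-guided data sampling for training neural surrogates of programs. *PACMPL* 7 (OOPSLA2), Article 280.

## A The Preconditioned Learner

**Proof of Lemma 3.1.** For $m=0$ the claim follows from $|f|\le\|w\|$. Let $m\ge1$ and $u_t=w-w_t$, so that

$$
u_t=u_{t-1}-\langle u_{t-1},\phi(x_t)\rangle G_t\phi(x_t).
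$$

The operators $Q_t$ and $G_t$ are functions of $\Sigma$, and so commute with it and with each other. Since $Q_t\succeq0$, we have $G_tQ_tG_t=4Q_t(I+Q_t)^{-2}\preceq I$. Expanding the square and using $\|\phi\|\le1$ gives

$$
\mathbb E\big[\langle u_t,Q_tu_t\rangle\mid u_{t-1}\big]\le\big\langle u_{t-1},(Q_t-2Q_tG_t\Sigma+\Sigma)u_{t-1}\big\rangle. \tag{3}
$$

We claim that

$$
Q_t-2Q_tG_t\Sigma+\Sigma\preceq\frac m{m+1}Q_{t-1}. \tag{4}
$$

By the spectral theorem, it suffices to check (4) with a scalar $\sigma\in[0,1]$ in place of $\Sigma$. Put $\theta=t/m$ and $\nu=(m+1)\sigma-1\ge-1$. Then $Q_t$ becomes $\gamma=1+\theta\nu\ge0$, and the left side of (4) becomes

$$
\gamma-\frac{4\gamma\sigma}{1+\gamma}+\sigma=\gamma(1-\sigma)+\sigma\frac{(\gamma-1)^2}{1+\gamma}.
$$

The two terms on the right satisfy

$$
\gamma(1-\sigma)=\frac{(1+\theta\nu)(m-\nu)}{m+1}=\frac{m+(t-1)\nu-\theta\nu^2}{m+1},
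$$

$$
\sigma\frac{(\gamma-1)^2}{1+\gamma}=\frac{\theta\nu^2}{m+1}\cdot\frac{\theta+\theta\nu}{2+\theta\nu}\le\frac{\theta\nu^2}{m+1}.
$$

Their sum is at most $\frac m{m+1}\big(1+\frac{t-1}m\nu\big)$, which proves (4).

Now iterate (3) and (4), using $Q_0=I$ and $Q_m=(m+1)\Sigma$:

$$
(m+1)\,\mathbb E\langle u_m,\Sigma u_m\rangle\le\Big(\frac m{m+1}\Big)^m\|w\|^2 .
$$

Since $\langle u_m,\Sigma u_m\rangle=\mathbb E_x(\hat f(x)-f(x))^2$, the lemma follows. ∎

## B Squared Loss

Let $r_q(g,m)$ denote $R_q$ for a single stratum with profile $g$ and $m$ samples. A *prior* is a finitely supported distribution on targets. Its *Bayes error* is the least expected error of any learner when the target is drawn from it.

We use the minimax theorem of Fan [1953] in the following form. Let $X$ be a compact convex subset of a Hausdorff topological vector space and $Y$ a convex set. If $h:X\times Y\to\mathbb R$ is continuous and convex in $x$ and concave in $y$, then $\min_x\sup_yh=\sup_y\min_xh$.

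**Lemma B.1.** *(i) For each $\varepsilon>0$, some single-stratum instance and prior have Bayes error at least $r_q(g,m)-\varepsilon$.*

*(ii) $R_q(\vec n)=\sum_ip_i\,r_q(g_i,n_i)$.*

**Proof.** (i) Fix an instance. Deterministic learners with predictions in $[-g(1),g(1)]$ form a product of intervals, indexed by pairs of a dataset and a test input. This set is convex and compact. For a fixed prior, the expected error is a continuous convex function of finitely many coordinates, and it is affine in the prior. Neither randomization nor predictions outside the interval can lower a Bayes error. By Fan's theorem, the supremum of the Bayes errors is therefore at least the minimax error of the instance. Take the supremum over instances.

(ii) Learning the strata separately gives "$\le$". For "$\ge$", take the instances from (i) and place them in mutually orthogonal coordinate blocks, padding tensors with zeros. The resulting strata are disjoint. Draw the $f_i$ independently from their priors. Data from other strata are independent of the target and data of stratum $i$, so they cannot lower its Bayes error. Sum over strata and let $\varepsilon\to0$. ∎

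**Sign priors.** Let $\mathbf e_1,\dots,\mathbf e_N$ be the coordinate vectors and $v\in\mathbb R^N$ a unit vector. For independent uniform signs $\epsilon_j$, put $T_k=b_k\sum_j\epsilon_jv_j\mathbf e_j^{\otimes k}$. This defines $f\in\mathcal F(g)$ with $f(\mathbf e_j)=\epsilon_jv_j\sqrt\xi$.

Take the stratum to be $\{\mathbf e_1,\dots,\mathbf e_N\}$. Conditional on the learner's observations, the sign of each unseen point remains uniform, even under adaptive sampling. Any prediction at an unseen $\mathbf e_j$ therefore has conditional expected loss at least $|v_j\sqrt\xi|^q$.

**Estimates of $\rho$.** For $m\ge1$ we have $(m+1)\rho(m)=(1+1/m)^{-m}\ge1/e$. Also, $m\rho(m)=(1-\frac1{m+1})^{m+1}$ increases to $1/e$. Hence

$$
\frac1{e(m+1)}\le\rho(m)\le\frac1{em},\qquad \rho(2m)\ge\frac{\rho(m)}2, \tag{5}
$$

and both lower bounds also hold at $m=0$.

**Proof of Theorem 3.2.** Lemma 3.1 gives $r_2(g,m)\le\xi\rho(m)$. Conversely, use the sign prior with $v=(1,0)$, and give $\mathbf e_1$ probability $1/(m+1)$. This point is unseen with probability $(m/(m+1))^m$, so the Bayes error is at least $\xi\rho(m)$. Lemma B.1(ii) now gives the formula for $R_2$.

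The identity $\rho(m)=\max_{0\le\pi\le1}\pi(1-\pi)^m$ expresses $\rho$ as a maximum of nonincreasing convex sequences. The gains $a_i^2(\rho(m)-\rho(m+1))$ are therefore nonnegative and nonincreasing in $m$. Every allocation lowers $R_2(\vec0)$ by a sum of at most $n$ of these gains. The greedy rule collects the $n$ largest, so it is optimal.

By (5) and Cauchy–Schwarz,

$$
R_2(\vec n)\ge\frac1e\sum_i\frac{a_i^2}{n_i+1}\ge\frac{A^2}{e(n+c)}.
$$

The feasible allocation $n_i=\lceil(n-c)a_i/A\rceil$ gives the stated upper bound. Consequently, any limit point $\alpha$ of optimal shares $\vec n/n$ satisfies $\sum_i\alpha_i\le1$ and $\sum_ia_i^2/\alpha_i\le A^2$. The equality case of Cauchy–Schwarz forces $\alpha_i=a_i/A$. ∎

## C Lipschitz Losses

**Proof of Theorem 3.3(a).** Lemma 3.1 and Jensen's inequality give $r_1(g,m)\le\sqrt{\xi\rho(m)}$. For the lower bound, use the sign prior with $N=2m+1$, $v_j=N^{-1/2}$, and uniform inputs. Its Bayes error is at least

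$$
\sqrt{\xi/N}\,(1-1/N)^m=\sqrt{\xi\rho(2m)}\ge\sqrt{\xi\rho(m)/2}.
$$

Lemma B.1(ii) gives the bounds on $R_1(\vec n)$.

Note that $p_i\sqrt{\xi_i}=\omega_i^{3/2}$. Hölder's inequality gives $\sum_i\omega_i^{3/2}(n_i+1)^{-1/2}\ge W^{3/2}(n+c)^{-1/2}$, which with (5) bounds $R_1^*$ from below. The allocation $n_i=\lceil(n-c)\omega_i/W\rceil$ gives the upper bound. ∎

**Lemma C.1.** *For every profile, the limit $\kappa(g)=\lim_{m\to\infty}\sqrt{m/\xi}\;r_1(g,m)$ exists and lies in $[1/\sqrt{2e},1/\sqrt e]$. It is unchanged when $g$ is multiplied by a positive constant.*

**Proof.** Write $r(m)=r_1(g,m)$. Take an instance and prior from Lemma B.1(i) for $m$ samples. Place $J$ copies in orthogonal coordinate blocks, and regard their union as one stratum in which each block has mass $1/J$. Draw $f^{(1)},\dots,f^{(J)}$ independently and put $f=J^{-1/2}\sum_jf^{(j)}$. Tensors from different blocks are orthogonal, so $f\in\mathcal F(g)$. On block $j$ we have $f=J^{-1/2}f^{(j)}$.

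Draw $n$ samples and condition on the block of each. A block with at most $m$ samples has Bayes error at least $J^{-1/2}(r(m)-\varepsilon)$, because a learner with $m$ samples could discard some. Letting $\varepsilon\to0$ gives

$$
r(n)\ge J^{-1/2}\,\Pr[\operatorname{Bin}(n,1/J)\le m]\;r(m).
$$

Fix $\eta\in(0,1)$ and take $J=\lceil n/((1-\eta)m)\rceil$. The binomial has mean at most $(1-\eta)m$ and variance at most $m$. By Chebyshev's inequality,

$$
\liminf_{n\to\infty}\sqrt n\,r(n)\ge\sqrt{1-\eta}\,\Big(1-\frac1{\eta^2m}\Big)\sqrt m\,r(m).
$$

Take the limit superior in $m$ and then let $\eta\to0$. This shows that the limit exists. Its range follows from part (a) and (5). Scale invariance follows from $\mathcal F(\lambda g)=\lambda\mathcal F(g)$. ∎

**Proof of Theorem 3.3(b).** Write $\kappa_i=\kappa(g_i)$. If $\vec n/n\to\alpha$, then Lemmas B.1 and C.1 give

$$
\sqrt n\,R_1(\vec n)\longrightarrow\Phi(\alpha)=\sum_i\kappa_i\,\omega_i^{3/2}\alpha_i^{-1/2}. \tag{6}
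$$

If some $\alpha_i=0$, the limit is $+\infty$ by part (a) and (5). By Hölder's inequality, the unique minimizer of $\Phi$ subject to $\sum_i\alpha_i\le1$ has $\alpha_i$ proportional to $\kappa_i^{2/3}\omega_i$. The minimum is $(\sum_i\kappa_i^{2/3}\omega_i)^{3/2}$. By compactness of the set of shares, $\sqrt nR_1^*(n)$ converges to this value.

Let $Y$ equal $(2e\kappa_i^2)^{1/3}\in[1,2^{1/3}]$ with probability $\omega_i/W$. The second derivative of $y^{3/2}$ is at most $3/4$ on $[1,\infty)$, and $\mathbb EY\ge1$. Taylor's theorem gives

$$
\frac{\Phi(\omega/W)}{\min\Phi}=\frac{\mathbb E\,Y^{3/2}}{(\mathbb EY)^{3/2}}\le1+\frac38\operatorname{Var}Y\le1+\frac3{32}\big(2^{1/3}-1\big)^2<1.007 .
$$

For proportional profiles the $\kappa_i$ coincide, so the unique minimizer is $\omega/W$. Applying (6) along convergent subsequences of shares gives the stated equivalence. ∎

**Proof of Theorem 3.4.** For the analysis only, append one unused independent sample to each stratum. Let $\Delta_{i,t}$ be the absolute prediction error of iterate $w_{t-1}$ on sample $t$ of stratum $i$, for $1\le t\le n_i+1$. With $G_t=I$ and $\|\phi\|\le1$, update (2) lowers the squared parameter error by at least $\Delta_{i,t}^2$. Hence $\sum_t\Delta_{i,t}^2\le\xi_i$.

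Put $Z_{i,t}=p_i\Delta_{i,t}/(n_i+1)$ and $B=W^{3/2}/n$. Since $n_i+1\ge n\omega_i/W$, every outcome satisfies

$$
\sum_{i,t}Z_{i,t}\le\sum_i\frac{\omega_i^{3/2}}{\sqrt{n_i+1}}\le\frac{W^{3/2}}{\sqrt n},
\qquad
\sum_{i,t}Z_{i,t}^2\le\sum_i\frac{\omega_i^3}{(n_i+1)^2}\le B^2 .
$$

Reveal the samples in lexicographic order of $(i,t)$, and let $\mu_{i,t}$ be the conditional mean of $Z_{i,t}$ given the earlier samples. By convexity, the averaged learner's error is at most $\sum_{i,t}\mu_{i,t}$.

Set $\lambda=1/(2B)$, so that $0\le\lambda Z_{i,t}\le1/2$. The inequality $e^{-y-y^2}\le1-y$ on $[0,1/2]$ gives

$$
\mathbb E\big[e^{-\lambda Z_{i,t}-\lambda^2Z_{i,t}^2}\mid\text{earlier samples}\big]\le1-\lambda\mu_{i,t}\le e^{-\lambda\mu_{i,t}}.
$$

Thus $\exp\sum_{i,t}(\lambda\mu_{i,t}-\lambda Z_{i,t}-\lambda^2Z_{i,t}^2)$ has expectation at most one. By Markov's inequality, with probability at least $1-\delta$,

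$$
\sum_{i,t}\mu_{i,t}\le\frac{W^{3/2}}{\sqrt n}+\lambda B^2+\frac{\log\delta^{-1}}\lambda=\frac{W^{3/2}}{\sqrt n}+\frac B2\big(1+4\log\delta^{-1}\big).\qquad∎
$$

## D Stronger Sampling Procedures

**Proof of Theorem 3.5(a).** Theorem 3.2 gives the upper bound. For the lower bound, let $D_i$ be uniform on its own $N_i=\lceil na_i/A\rceil$ coordinate vectors. Use independent sign priors with $v_j=N_i^{-1/2}$.

Draw an infinite stream of samples for each stratum in advance. Let $U_i(m)$ be the fraction of stratum $i$ that is absent from the first $m$ entries of its stream. This has mean $(1-1/N_i)^m$. Its variance is at most $1/N_i$, because the absence indicators are pairwise negatively correlated.

Hence $U_i(\lfloor yN_i\rfloor)\to e^{-y}$ in probability for each $y\ge0$. Both sides are monotone in $y$ with values in $[0,1]$, and the limit is continuous and vanishes at infinity. Comparison on a finite grid then gives $\mathbb E\sup_m|U_i(m)-e^{-m/N_i}|\to0$.

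Suppose the learner takes a random number $m_i$ of samples from stratum $i$. Its expected error is at least

$$
\mathbb E\sum_i\frac{a_i^2}{N_i}U_i(m_i)\ge\frac{A^2}n\Big(\mathbb E\sum_i\frac{a_i}Ae^{-m_i/N_i}-o(1)\Big),
$$

where the $o(1)$ is uniform over learners. We have $\sum_i(a_i/A)\,m_i/N_i\le\sum_im_i/n\le1$. By Jensen's inequality, the last sum in the display is at least $1/e$. ∎

For part (b), let $\|M\|_*$ be the sum of the singular values of a matrix $M$. Let $P_S$ be the orthogonal projection onto the span of the columns indexed by $S$.

**Lemma D.1.** *For every real matrix $M$ and $n\ge1$, some set $S$ of at most $n$ columns satisfies $\|M-P_SM\|_F^2\le\|M\|_*^2/(4n)$.*

**Proof.** If the rank is at most $n$, the error can be made zero. Otherwise let $\sigma_j$ be the positive singular values, and put $\sigma_I=\prod_{j\in I}\sigma_j$ and $V_k=\sum_{|I|=k}\sigma_I^2$. Summing principal minors gives $V_k=\sum_{|S|=k}\det(M_S^\top M_S)$.

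Adding a column to $S$ multiplies this determinant by the column's squared distance from the span of $S$. This gives the identity of Deshpande et al.:

$$
\sum_{|S|=n}\det(M_S^\top M_S)\,\|M-P_SM\|_F^2=(n+1)V_{n+1}.
$$

Some $S$ therefore has error at most $(n+1)V_{n+1}/V_n$.

For every index set $I$, we have $\|M\|_*^2\ge4\sum_{i\in I}\sum_{j\notin I}\sigma_i\sigma_j$. Multiply by $\sigma_I^2$, sum over $|I|=n$, and group terms by $J=I\cup\{j\}$:

$$
\|M\|_*^2\,V_n\ge4\sum_{|J|=n+1}\sigma_J^2\sum_{\substack{i,j\in J\\ i\ne j}}\frac{\sigma_i}{\sigma_j}\ge4n(n+1)V_{n+1}.
$$

The last step uses $\sigma_i/\sigma_j+\sigma_j/\sigma_i\ge2$. ∎

**Proof of Theorem 3.5(b).** *Upper bound.* Fix an instance, and regard targets as vectors indexed by the finite support of $D$. A *linear method* queries a fixed set of at most $n$ inputs and applies a fixed linear map to the answers.

Given a prior $\pi$, form the matrix $M_{f,x}=\sqrt{\pi(f)D(x)}\,f(x)$. Its columns in stratum $i$ factor as $UV^\top$. The rows of $U$ are the parameter vectors of the $f_i$, scaled by $\sqrt{\pi(f)}$. The rows of $V$ are the feature vectors of that stratum, scaled by $\sqrt{D(x)}$. This block has nuclear norm at most $\|U\|_F\|V\|_F\le\sqrt{\xi_ip_i}$, so $\|M\|_*\le A$.

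Take $S$ from Lemma D.1 and write $P_SM=M_SC$. The linear method

$$
\hat f(x)=\sum_{s\in S}C_{s,x}\sqrt{D(s)/D(x)}\;f(s)
$$

has average error $\|M-M_SC\|_F^2\le A^2/(4n)$ under $\pi$.

The error of any finite mixture of linear methods is a linear function of $ff^\top$. The set of target vectors is compact, being a continuous image of a product of closed finite-dimensional balls. The convex hull $\mathcal K$ of the matrices $ff^\top$ is therefore compact, and each of its points comes from a prior. Apply Fan's theorem to the negated error, with $X=\mathcal K$ and $Y$ the set of finite mixtures of linear methods. It gives

$$
\inf_{\text{mixtures}}\ \max_f\ \text{error}=\max_{\mathcal K}\ \inf_{\text{mixtures}}\ \text{error}\le\frac{A^2}{4n}.
$$

*Lower bound.* Put $h=A/(2n)$ and write $a_i/h=k_i+\theta_i$, with $k_i$ an integer and $0\le\theta_i<1$. Split $a_i$ into pieces $\ell_{ij}$: take $k_i$ pieces of size $h$, and one of size $\theta_ih$ if $\theta_i>0$.

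Give stratum $i$ one coordinate vector per piece, with conditional probability $\ell_{ij}/a_i$. Use independent sign priors with $v_j=\sqrt{\ell_{ij}/a_i}$. An unqueried point then contributes at least $p_i\xi_i\ell_{ij}^2/a_i^2=\ell_{ij}^2$ to the expected error. Each query removes at most $h^2$ from the sum of these terms. Since $\sum_i(k_i+\theta_i)=2n$, every learner has expected error at least

$$
h^2\Big(\sum_i(k_i+\theta_i^2)-n\Big)=h^2\Big(n-\sum_i\theta_i(1-\theta_i)\Big)\ge\frac{A^2}{4n}\Big(1-\frac c{4n}\Big).
$$

If every $\theta_i=0$, the middle expression equals $A^2/(4n)$. ∎

## E Neural Surrogates

**Proof of Proposition 4.1.** The feature map is continuous, since $\|\phi(x)-\phi(x')\|^2=2-2g(x\cdot x')/g(1)$. Its range is therefore compact, and finite-rank projections approximate it uniformly. One-hidden-layer ReLU networks with biases are dense in the continuous functions on any compact subset of $\mathbb R^d$ [Leshno et al. 1993]. Hence, for every $\eta\in(0,1)$, there are a finite ReLU layer $H(x)$ and a linear map $P$ with $\|PH(x)-\phi(x)\|\le\eta$ on the sphere.

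Run (2) with $PH$ in place of $\phi$ and the same $G_t$, and call the iterates $w_t'$. The output weights $v_t=P^*w_t'$ satisfy $v_t\cdot H(x)=\langle w_t',PH(x)\rangle$ and

$$
v_t=v_{t-1}+\big(y_t-v_{t-1}\cdot H(x_t)\big)\,P^*G_tP\,H(x_t).
$$

This is stochastic gradient descent on the squared loss with preconditioner $P^*G_tP$.

In both runs, the features have norm at most $2$, the labels satisfy $|y_t|\le\sqrt\xi$, and $\|G_t\|\le2$. The iterates are thus bounded in terms of $m$ and $\xi$. On these bounded sets, each update is Lipschitz in the iterate and the feature. By induction on $t$, the two predictors differ uniformly by at most $C(m,\xi)\,\eta$ at every step, and so do their averages. Choose $\eta$ with $C(m,\xi)\,\eta\le\varepsilon$. ∎
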